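# Convex Minimization in Almost Linear Memory and Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient and coordinate descent methods store only a few vectors, but their worst-case cost is polynomial in $1/\varepsilon$ or in a condition number. Cutting-plane methods avoid this dependence by storing an $n\times n$ matrix. We show that the matrix need not be stored. A bounded convex function of $n$ variables can be minimized to accuracy $\varepsilon=n^{-q}$, from function values alone, with $n^{1+\delta}\,\mathrm{polylog}(1/\varepsilon)$ bits of memory in time $n^{O(\delta^{-1}\log q)}$. In particular, memory that is optimal up to logarithmic factors suffices for quasi-polynomial time. Under weak strong convexity we obtain a linear rate whose cost is subpolynomial in the condition number. The main tool is a theorem on thin neighborhoods of random low-dimensional subspaces, which lets us regenerate a full preconditioner from a few stored vectors.

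## 1 Introduction

We consider the problem
$$\min_{x\in X} f(x),\tag{1}$$
where $f$ is convex and $X\subseteq\mathbb R^n$ is a convex set.

Ma, Tappenden and Takáč [1] proved that randomized feasible descent methods converge linearly under weak strong convexity. Their bound on the work needed to halve the error is polynomial in the inverse growth constant $1/\kappa_f$. They also observed that the Hoffman constant governing $\kappa_f$ becomes arbitrarily large when two features are nearly equal. A linear rate can therefore hide a number of iterations that is exponential in the bit length of the data.

Cutting-plane methods are insensitive to conditioning because they learn the shape of the level sets. That shape takes about $n^2$ numbers to describe. This leads to the following question, which is part of the memory–query problem of Woodworth and Srebro [2]:

> *Must a method with almost linear memory pay polynomially for accuracy or for ill-conditioning?*

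We prove that the answer is no. Our method stores a short description of a list of points. Whenever it needs the shape of a level set, it recomputes that shape by querying the same points again.

### 1.1 Assumptions and Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|x\|_M^2=x^TMx$. The semidefinite order is $\preceq$. All constants hidden in $O(\cdot)$ are absolute.

**Assumption 1.** We have $n\ge2$ and $\varepsilon=n^{-q}$ with $q\ge2$. The set $X$ is a convex body with $\varepsilon\mathbb B\subseteq X\subseteq\mathbb B$, and $f:X\to[-1,1]$ is continuous and convex. Given a rational pair $(x,t)$, an oracle reports whether $x\in X$ and $f(x)\le t$.

If $X$ is known, one function value answers such a query. Algorithms are randomized Turing machines. *Memory* counts every stored bit, including the query and any random bits that are reused. *Time* counts bit operations and oracle calls. We put $\ell=\lceil\log_2(1/\varepsilon)\rceil$.

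The next assumption is used only in Section 4.

**Assumption 2.** The function $f:\mathbb R^n\to\mathbb R$ is convex and nonconstant, has an $L$-Lipschitz gradient, and has a nonempty set of minimizers $X^*$. It is weakly strongly convex: $f(x)-f^*\ge\kappa_f\operatorname{dist}(x,X^*)^2$ for all $x$.

### 1.2 Applications

**Support vector machines.** The primal SVM objective with $n$ features is evaluated by one pass over the examples. For normalized data and regularization $\lambda$, its minimizer has norm at most $\sqrt{2/\lambda}$. After rescaling, Assumption 1 holds with $q=2+O(\log(1/(\lambda\varepsilon))/\log n)$. Our bound on the number of passes involves neither the number of examples nor a Hoffman constant.

**Lasso and regularized loss minimization.** The same argument applies once the norm of a minimizer and the range of the objective are bounded. Both bounds enter $q$ logarithmically.

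### 1.3 Related work

Linear convergence without strong convexity goes back to Luo and Tseng [3] and was developed in [1, 4]. Restarted acceleration reduces the dependence on the condition number to a square root [5]. The ellipsoid method solves (1) in polynomial time and stores a matrix [6].

Woodworth and Srebro [2] asked which combinations of memory and query complexity are achievable. The results of [7, 8, 9] show that near-optimal query complexity requires superlinear, and in some regimes nearly quadratic, memory. Their query lower bounds are polynomials in $n$ of degree less than two. The closest upper bound known to us is the recursive cutting-plane method of Blanchard, Zhang and Jaillet [10]. For the related feasibility problem, Blanchard [11] proved that almost linear memory forces polynomial dependence on $1/\varepsilon$.

Our proofs borrow several ideas:

- self-correction of programs [12] and the counting behind Clarkson's sampling [13];
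- the smoothing effect of averages over random subspaces [14];
- outlier removal [15], implemented by a regularized scatter estimator of Tyler's type;
- random linear tilts, as in the Alexandrov–Bakelman–Pucci argument;
- optimization by sampling and cutting [16].

Linear systems can be solved in almost linear space regardless of conditioning [17]. We include a slower elementary version based on traces of powers [18].

### 1.4 Contributions

- **Almost linear memory and quasi-polynomial time.** Theorem 10 solves (1) with $n\,\ell^{O(1)}$ bits in time $\exp(O(\log^2n\,\log q))$. To our knowledge, no quasi-polynomial query bound in $n$ and $\ell$ was known even with $n^{1.99}\ell^{O(1)}$ bits.
- **Thin random sections.** Theorem 5 controls the second moment of an arbitrary bounded vector field by its values near a random subspace of small dimension.
- **A linear rate with subpolynomial dependence on conditioning.** This is Theorem 11.

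### 1.5 Paper Outline

Section 2 describes the method, and Section 3 analyzes it. Section 4 treats weak strong convexity, and Section 5 is a summary. The proofs are in Appendix A.

## 2 The Regenerated Metric Method

Replace $X$ by the scaled epigraph $\frac14\{(x,s):x\in X,\ f(x)-2\le s\le1\}$. This adds one dimension and replaces $\varepsilon$ by $\varepsilon/4$. It therefore suffices to minimize the last coordinate $x^{(n)}$ over a convex body $K_0$ that is given by a membership oracle and satisfies $\varepsilon\mathbb B\subseteq K_0\subseteq\mathbb B$.

We may assume that $\ell\le n$ and that $n$ exceeds a large absolute constant. Otherwise the ellipsoid method for centered bodies with a membership oracle [6, Section 4.3] uses time and memory $\ell^{O(1)}$, which is within our bounds.

For a convex body $K$, let $\|\cdot\|_{K-K}$ be the norm with unit ball $K-K$. John's theorem gives a matrix $H_K$ with
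$$\|x\|_{H_K}\le\|x\|_{K-K}\le\sqrt n\,\|x\|_{H_K}.\tag{2}$$

**Definition 3.** A matrix $M$ is a *$\Lambda$-metric* for $K$ if $H_K\preceq M\preceq\Lambda H_K$. A point $c$ is *$\alpha$-central* if $c+(K-K)/\alpha\subseteq K$.

Let $c$ be $2n^4$-central, and let $p(x)=\inf\{t>0:c+x/t\in K\}$. This convex function can be evaluated by bisection. By (2),
$$\|x\|_{H_K}\le p(x)\le n^5\|x\|_{H_K},\qquad \nabla p\,\nabla p^T\preceq n^{10}H_K\quad\text{a.e.}\tag{3}$$

We improve a metric $M$ by updates of the form
$$M^+=\gamma M+\gamma'\widehat C,\qquad \widehat C=\frac1T\sum_{i=1}^Tg_ig_i^T,\qquad g_i=\nabla p(x_0+Ua_i+\omega_i).\tag{4}$$
Here $U$ has $k$ columns. The pairs $(a_i,\omega_i)$ are pairwise independent, $a_i$ is uniform on $S^{k-1}$, and $\omega_i\sim\mathcal N(0,\frac12M^{-1})$ is independent of $a_i$.

**Definition 4.** A *key of depth $0$* is a number specifying a multiple of $I$. A *key of depth $j+1$* for $M^+$ consists of a key of depth $j$ for $M$, the data $c,x_0,U,\gamma,\gamma'$, the parameters of $K$, and a short seed for the pairs $(a_i,\omega_i)$.

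Neither $M^+$ nor the vectors $g_i$ are stored. They are recomputed from the key and the oracle. Each level of depth multiplies the running time by $n^{O(1)}$, so the task is to keep the depth small.

An update with $U=0$, called a *short step*, improves $\Lambda$ by a polynomial factor. Short steps alone would give depth of order $q$, and hence time $\mathrm{poly}(1/\varepsilon)$. A *long step* uses the stored columns of $U$ to reduce $\log\Lambda$ by a fixed fraction. It rests on the following theorem, which assumes no continuity.

**Theorem 5 (Thin random sections).** *There is an absolute constant $N_0$ with the following property. Let $G:\mathbb R^n\to\mathbb R^n$ be Borel with $|G|\le1$. Let $\eta,\theta\in(0,1]$ and $\Gamma\succeq\eta^2I$. Let $D\ge8$ be even, and let the integer $N$ satisfy*
$$N\ge\max\{N_0,\ 48n/\theta^2,\ (D\log(N/\eta))^2\}.$$
*There is an explicit $k\le N^{8/D}(D\log(N/\eta))^{O(1)}$, depending only on $N,D,\eta$, for which the following holds.*

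*Let $x\sim\mathcal N(0,I)$, $\omega\sim\mathcal N(0,\Gamma)$ and a uniform $a\in S^{k-1}$ be independent. Let $Z$ be an $n\times k$ standard Gaussian matrix. Independently of $Z$, take $T=N^{19}$ pairwise independent copies $(a_i,\omega_i)$ of $(a,\omega)$. Then with probability at least $1-\theta$,*
$$\mathbf E\,(GG^T)(x+\omega)\ \preceq\ \theta I+\Big(\frac{N^{12}}{\eta^2}\Big)^{D}\frac1T\sum_{i=1}^T(GG^T)(Za_i+\omega_i).$$

The thickness $\eta$ may be exponentially small. It enters the dimension $k$ and the sample size $T$ only through its logarithm.

We now fix the parameters:
$$\theta_0=n^{-6},\quad\theta_1=n^{-380},\quad W_0=(n/\theta_0)^{52},\quad W_1=(n/\theta_1)^{52},$$
$$\theta_2=\frac1{4n^{10}W_1},\quad N=\frac{48n}{\theta_2^2},\quad T=N^{19},\quad\varrho=\frac{\varepsilon^2}{4n^4}.$$
Thus $N,T=n^{O(1)}$. Given $\delta\in[1/\log_2n,1]$, let $D$ be the least even integer with $N^{8/D}\le n^\delta$. Then $D=O(1/\delta)$.

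> **Algorithm 1: Regenerated Metric Method**
>
> 1. Start with $K=\varepsilon\mathbb B$, $c=0$ and $M=I/(4\varepsilon^2)$.
> 2. For $j=1,\dots,\ell$, set $K=K_0\cap2^j\varepsilon\mathbb B$ and call **Rebuild**.
> 3. Set $t=1$. While $t-c^{(n)}>\varepsilon/n^4$, replace $t$ by $(t+c^{(n)})/2$, set $K=K_0\cap\{x^{(n)}\le t\}$, and call **Rebuild**.
> 4. Return $c$.
>
> **Rebuild**
>
> - Put $H=4nM$, keeping the old key. Use $H$ to replace $c$ by an $n^4$-central point of $K$.
> - Start a new key with $M=\varrho^{-2}I$ and $\Lambda=4n/\varrho^2$.
> - While $\Lambda\ge N^{60D}$, take a long step and replace $\Lambda$ by $\Lambda^{1-1/(4D)}$.
> - While $\Lambda>n^{375}$, take a short step and replace $\Lambda$ by $\max\{\Lambda/n,n^{375}\}$.
> - Erase the old key.

The old key is used to *choose* the vectors in the new key, but not to *evaluate* the new key. Depth therefore does not accumulate between calls of Rebuild.

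## 3 Convergence Analysis

A matrix is *accessible* if a deterministic subroutine returns any requested entry. A computation is *light* if it uses time $n^{O(1)}$, counting a subroutine call as one step, and $n^{1+\delta}\ell^{O(1)}$ bits besides the workspace of the subroutines. In the following lemmas, $K$ is any body arising in Algorithm 1.

**Lemma 6 (Linear algebra).** *Let $M\succ0$ be accessible, with $O(\ell^2)$-bit entries and eigenvalues between $2^{-O(\ell)}$ and $2^{O(\ell)}$. There is a matrix $V$ with $VV^T=M^{-1}$ such that a light deterministic computation gives any entry of $V$ or $M^{-1}$ to $O(\ell^2)$ bits.*

**Lemma 7 (Base point).** *Let $p$ satisfy (3), let $Q\succeq H_K$ be accessible, and let $\theta\in\{\theta_0,\theta_1\}$. A light computation finds $x_0$ such that, with probability at least $1-\theta$,*
$$H_K\preceq\theta Q+(n/\theta)^{52}C,\qquad C=\mathbf E_{\xi\sim\mathcal N(0,Q^{-1})}(\nabla p\nabla p^T)(x_0+\xi).$$

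**Lemma 8 (Short and long steps).** *Let $p$ satisfy (3), and let $M$ be an accessible $\Lambda$-metric with $\Lambda\le4n/\varrho^2$. In each case below, a light computation chooses the data of (4), with $k\le n^\delta\ell^{O(1)}$, and the conclusion holds with probability at least $1-3n^{-6}$.*

*(a) After a short step, $M^+$ is a $\max\{\Lambda/n,n^{375}\}$-metric.*

*(b) Suppose that $\Lambda\ge N^{60D}$ and that an $n^{378}$-metric $H$ is accessible. After a long step, $M^+$ is a $\Lambda^{1-1/(4D)}$-metric.*

**Lemma 9 (Recentering).** *Given a $2n^4$-central point and an accessible $n^{378}$-metric, a light computation finds an $n^4$-central point with probability at least $1-n^{-6}$.*

These lemmas give the main result.

**Theorem 10.** *Let Assumption 1 hold and let $\delta\in[1/\log_2n,1]$. With probability at least $2/3$, one can find $x\in X$ with $f(x)\le f^*+\varepsilon$ using*
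$$n^{1+\delta}\,(\log(1/\varepsilon))^{O(1)}\ \text{ bits of memory and time }\ n^{O(\delta^{-1}\log q)}.$$

### 3.1 Comparison with the Results in Related Literature

The table concerns Lipschitz convex functions on $\mathbb B$. Factors $\ell^{O(1)}$ are omitted from the memory column.

| Method | Memory | Oracle calls |
|---|---|---|
| Subgradient descent | $n$ | $O(n^{2q})$ |
| Ellipsoid method [6] | $n^2$ | $(nq)^{O(1)}$ |
| Recursive cutting planes [10] | $n^2/j$ | $(O(n\ell/j))^{j}$ |
| Theorem 10 | $n^{1+\delta}$ | $n^{O(\delta^{-1}\log q)}$ |
| Theorem 10 with $\delta=1/\log_2n$ | $n$ | $n^{O(\log n\,\log q)}$ |

With memory $n^{2-\beta}$, the bound of [10] is exponential in $n^\beta$. For fixed $\delta$, Theorem 10 replaces the exponent $2q$ of subgradient descent by $O(\log q)$. This is an improvement already for a sufficiently large constant $q$. Since $\Omega(n\ell)$ bits are necessary [2], the memory in the last row is optimal up to logarithmic factors.

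The theorem also separates minimization from feasibility. For feasibility with a separation oracle and $\varepsilon\ge e^{-n^{o(1)}}$, randomized algorithms with $n^{1+\delta}$ bits need $n^{-2\delta}\varepsilon^{-2(1-4\delta)+o(1)}$ queries [11]. Theorem 10 shows that no such bound holds for (1). The two results are consistent: in [11] no feasible point is supplied, and the hyperplane returned at a point may depend on when it is queried.

## 4 Linear Convergence Under Weak Strong Convexity

**Theorem 11.** *Let Assumption 2 hold, let $\chi=L/\kappa_f$, and let $\delta\in[1/\log_2n,1]$. There is a randomized first-order method with*
$$\mathbf E[f(x_j)-f^*]\le2^{-j}(f(x_0)-f^*)$$
*whose iterations each make*
$$n^{O(\delta^{-1}\log(2+\log\chi/\log n))}$$
*queries. It uses $n^{1+\delta}(\log(n\chi))^{O(1)}$ bits besides the iterate and two scalars.*

The corresponding cost is proportional to the condition number for feasible descent methods [1], and to its square root for accelerated methods [5]. Here it is $(\log\chi)^{O(\delta^{-1}\log n)}$ for $\chi\ge n^2$.

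## 5 Summary

Convex minimization is possible in almost linear memory and quasi-polynomial time. Polynomial dependence on $1/\varepsilon$, $1/\kappa_f$ or a Hoffman constant is therefore not forced by small memory. Our exponents are very large, and the result is a statement about complexity rather than a practical method. We do not know whether time $\mathrm{poly}(n,\log(1/\varepsilon))$ is possible with the same memory, or whether randomization can be removed.

## A Proofs

### A.1 Proof of Theorem 5

Set
$$\lambda=N^{-7}(\eta^2/N^{10})^D,\qquad\tau=\eta^2/N^9,$$
$$r=\lceil8\log(1/\lambda)+N^{4/D}\rceil,\qquad d=512r\lceil\log N\rceil^2,\qquad k=2dr.$$
The hypotheses give $r=O(\sqrt N)$, so $d\le N$ when $N_0$ is large. Also $k\ge1024r^2\ge1024DN^{4/D}$.

We construct a matrix $P$ that measures the directions missed by the samples. Steps 2 and 3 show that $P$ almost annihilates $G$ near the subspace, with exponentially small error. Step 4 extrapolates this to the whole space.

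**Step 1. The matrix $P$.** Fix $Z$ and let $g=G(Za+\omega)$. The map
$$S\longmapsto\lambda I+N^9\,\mathbf E_{a,\omega}\frac{gg^T}{1+g^TS^{-1}g}$$
is continuous, bounded and order preserving. Its iterates from $\lambda I$ increase to a fixed point $S$.

Put $P=P(Z)=\lambda S^{-1}$. This matrix is measurable in $Z$, satisfies $0\prec P\preceq I$, and is unchanged when $Z$ is multiplied on the right by an orthogonal matrix.

Let $u=g^TS^{-1}g$. Multiplying the fixed point equation by $S^{-1}$ and taking traces gives $N^9\mathbf E[u/(1+u)]\le n$. Hence
$$\Pr_{a,\omega}(g^TPg>\lambda)=\Pr(u>1)\le N^{-8}.\tag{5}$$

Let $\widehat C$ be the empirical matrix in the theorem. The matrices $S^{-1/2}gg^TS^{-1/2}/(1+u)$ have Frobenius norm at most one. By Chebyshev's inequality, their empirical average is within $1/(2N^9)$ of their mean, except with probability $4/N$. Outside that event, $S-\lambda I\preceq N^9\widehat C+S/2$, that is,
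$$S\preceq2\lambda I+2N^9\widehat C.\tag{6}$$

**Step 2. Expressing one value of $G$ through others.** In any finite list of vectors in $\mathbb R^n$, choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. Consequently, exchangeable vectors $v_0,\dots,v_m$ satisfy
$$\Pr\Big(v_0\notin\sum_{i=1}^m[-1,1]\,v_i\Big)\le\frac n{m+1}.\tag{7}$$

Given $(x,\omega)$ and two $n\times(d-1)$ matrices $A,A'$, perform the following experiment. Draw independent uniform vectors $b_i,b_{ij}\in S^{d-1}$ and independent copies $\omega_i,\omega_{ij}$ of the noise, for $i\le N$ and $j\le N^2$. Put
$$x_i=[x,A]\,b_i,\qquad x_{ij}=[x_i,A']\,b_{ij}.$$
The experiment *succeeds* if
$$G(x+\omega)\in\sum_{i,j}[-1,1]\,G(x_{ij}+\omega_{ij}).\tag{8}$$

Suppose that $x,A,A'$ are standard Gaussian and $\omega\sim\mathcal N(0,\Gamma)$, all independent. By rotation invariance of $[x,A]$, the pair $(x,\omega)$ and the pairs $(x_i,\omega_i)$ are exchangeable. For each $i$, the same holds for $(x_i,\omega_i)$ and the pairs $(x_{ij},\omega_{ij})$. By (7), the experiment fails with probability at most $n/N+N\cdot n/N^2=2n/N$.

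Call $(x,\omega)$ *good* if the conditional failure probability given $(x,\omega)$ is at most $1/4$. Then
$$\Pr((x,\omega)\text{ is not good})\le8n/N.\tag{9}$$
This notion does not involve $Z$.

**Step 3. Self-correction.** Write $Z=[z,Z']$. For $\rho\in[0,1]$, let $y=\rho z+\sqrt{1-\rho^2}\,z'$ with an independent standard Gaussian $z'$. Define
$$\psi(\rho)=\mathbf E\big[\mathbf 1\{(y,\omega)\text{ good}\}\,\|G(y+\omega)\|_{P(Z)}^2\big].$$
We claim that
$$\psi(\rho)\le3N^6\lambda\qquad\text{whenever }1-\rho\le D\tau.\tag{10}$$

Run the experiment from $(y,\omega)$ with $[A,A']=Z'O$, where $O$ is a uniformly random $(k-1)\times(2d-2)$ matrix with orthonormal columns. Let $h$ be its failure probability given $(y,\omega,Z')$.

A Haar orthogonal matrix of order $k-1$ contains $r$ disjoint column blocks $O_1,\dots,O_r$, each distributed as $O$. For fixed blocks, the matrices $Z'O_s$ are independent standard Gaussian matrices, independent of $(y,\omega)$. The number $h$ is the expectation, over the blocks, of the average of the $r$ corresponding conditional failure probabilities.

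If $(y,\omega)$ is good, these $r$ variables lie in $[0,1]$ and have mean at most $1/4$. Jensen's inequality and Hoeffding's lemma give $\mathbf E_{Z'}e^{r(h-1/4)}\le e^{r/8}$. Thus
$$\Pr((y,\omega)\text{ good and }h>1/2)\le e^{-r/8}.\tag{11}$$

Next, $y-z=\sqrt{2(1-\rho)}\,\zeta$ for a standard Gaussian $\zeta$, and $\Pr(|\zeta|^2>2n+r)\le e^{-r/4}$. Since $2D\tau(2n+r)\le4\eta^2/N^7$, we get
$$\Pr\big(|y-z|>\eta/(8N^3)\big)\le e^{-r/4}.\tag{12}$$

Fix $Z,y,\omega$ with $h\le1/2$ and $|y-z|\le\eta/(8N^3)$. Each $x_{ij}$ equals $[y,Z']a_{ij}$ for a unit vector $a_{ij}\in\mathbb R^k$. Its first coordinate is $tt'$, where $t,t'$ are the first coordinates of $b_i,b_{ij}$. Its remaining direction is uniform and independent of $tt'$.

We compare this law with the uniform law on $S^{k-1}$. A coordinate of a uniform point of $S^{m-1}$, $m\ge3$, has density $c_m(1-s^2)^{(m-3)/2}$ with $1/2\le c_m\le\sqrt m$. It exceeds $s$ in absolute value with probability at most $2e^{-ms^2/2}$.

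Put $t_0^2=16\log N/d$, so that $kt_0^4\le1$. Except with probability $4N^{-8}+2\sqrt dN^{-4}$,
$$N^{-4}\le|t|\le t_0\quad\text{and}\quad|t'|\le t_0.$$
Restricted to this event, $tt'$ has density at most $\sqrt dN^4$ and lies in $[-t_0^2,t_0^2]$. On that interval the coordinate density of $S^{k-1}$ is at least $1/4$. (This comparison is the reason for using two rounds in the experiment.)

Let $\beta(a)=\Pr_{\omega'}(\|G(Za+\omega')\|_P^2>\lambda)$, where $\omega'\sim\mathcal N(0,\Gamma)$. By (5), the uniform mean of $\beta$ is at most $N^{-8}$. Therefore
$$\mathbf E\beta(a_{ij})\le4N^{-8}+6\sqrt dN^{-4}\le1/(8N^3).$$

Replacing $Za_{ij}$ by $[y,Z']a_{ij}$ shifts the noisy point by at most $|y-z|$. This changes its law by at most $|y-z|/\eta\le1/(8N^3)$ in total variation. Hence, with probability at least $3/4$, all $N^3$ vectors $G(x_{ij}+\omega_{ij})$ have $P$-norm at most $\sqrt\lambda$.

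Since $h\le1/2$, some outcome has this property and also satisfies (8). It follows that $\|G(y+\omega)\|_P^2\le N^6\lambda$. The integrand of $\psi$ is at most one, and $e^{-r/8}\le\lambda$. So (11) and (12) prove (10).

**Step 4. Extrapolation.** Let
$$\Phi(x)=\mathbf E_\omega\big[\mathbf 1\{(x,\omega)\text{ good}\}\,(GG^T)(x+\omega)\big].$$
Let $\Phi=\sum_j\Phi_j$ be its expansion by Hermite degree. Then $\sum_j\mathbf E\|\Phi_j\|_F^2\le1$, and Mehler's formula gives
$$\psi(\rho)=\sum_j\rho^j\,\mathbf E\langle P(Z),\Phi_j(z)\rangle.$$

Define
$$R(v)=\prod_{s=1}^D\frac{v-e^{-s\tau}}{1-e^{-s\tau}}=\sum_{i=0}^D\alpha_iv^i,\qquad w_j=R(e^{-j\tau}).$$
Then $\sum_i|\alpha_i|\le(4/\tau)^D$, $w_0=1$ and $w_1=\dots=w_D=0$. For $j>D$,
$$|w_j|\le\prod_{s=1}^D\frac{j-s}{s}\le\frac{j^D}{D!}.$$
With $\Psi=\sum_{j>D}w_j\Phi_j$, we have
$$\sum_{i=0}^D\alpha_i\psi(e^{-i\tau})=\psi(0)+\mathbf E\langle P(Z),\Psi(z)\rangle.\tag{13}$$

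By rotation invariance of $P$, we may replace $\Psi(z)$ in the last term by $\mathbf E_a\Psi(Za)$. For fixed $a,a'$, the Gaussian vectors $Za$ and $Za'$ have correlation $\langle a,a'\rangle$. Consequently,
$$\mathbf E_Z\|\mathbf E_a\Psi(Za)\|_F^2=\sum_{j>D}w_j^2m_j\,\mathbf E\|\Phi_j\|_F^2,\qquad m_j=\mathbf E\langle a,a'\rangle^j,$$
where $a,a'$ are independent and uniform.

The odd moments $m_j$ vanish, and $m_{j+2}/m_j=(j+1)/(j+k)$ for even $j$. For $j\ge D$,
$$(1+2/j)^{2D}\le e^{4D/j}\le1+\frac{54D}j\le\frac{j+k}{j+1}.$$
So $j^{2D}m_j$ is nonincreasing along even $j\ge D$. Since $m_D\le(D/k)^{D/2}$, every $j>D$ satisfies
$$w_j^2m_j\le e^{2D}(D/k)^{D/2}\le(55D/k)^{D/2}\le N^{-2}.$$

As $\|P\|_F\le\sqrt n$, the last term of (13) has absolute value at most $\sqrt n/N$. By (10), the left side has absolute value at most $3N^6\lambda(4/\tau)^D\le3/N$. Thus $\psi(0)\le(3+\sqrt n)/N$.

**Step 5. Conclusion.** Let $C=\mathbf E(GG^T)(x+\omega)$. By (9),
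$$\mathbf E\operatorname{tr}(PC)\le\psi(0)+8n/N\le12n/N.$$
By Markov's inequality, $\operatorname{tr}(PC)\le\theta/2$ except with probability $\theta/2$. On that event, $C\preceq\theta S/(2\lambda)$.

Inequality (6) fails with probability at most $4/N\le\theta/2$. When both events hold, $C\preceq\theta I+(N^9/\lambda)\widehat C$. Finally, $N^9/\lambda\le(N^{12}/\eta^2)^D$ because $D\ge8$. ∎

### A.2 Finite precision and seeds

All metrics, covariances and weights in the algorithm have eigenvalues or values between $2^{-O(\ell)}$ and $2^{O(\ell)}$. We round to $O(\ell^2)$ bits, and call an error *negligible* if it is $2^{-\Omega(\ell^2)}$. The level $t$ is rounded upward.

**Gradients.** Let $\phi$ be convex and $2^{O(\ell)}$-Lipschitz. Let $x$ be a mixture of Gaussians whose covariances are at least $2^{-O(\ell)}I$. Almost surely,
$$0\le\frac{\phi(x+se_i)-\phi(x)}s-\partial_i\phi(x)\le\partial_i\phi(x+se_i)-\partial_i\phi(x).$$
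The laws of $x$ and $x+se_i$ are $2^{O(\ell)}s$ apart in total variation. So the right side has expectation at most $2^{O(\ell)}s$.

Take $s=2^{-3\ell^2}$, and compute points and values to within $2^{-5\ell^2}$. Forward differences then give $\nabla\phi(x)$ with negligible error, except with negligible probability.

**Seeds.** Store $\lceil\log_2(T+1)\rceil$ independent uniform strings of $O((n+k)\ell^2)$ bits. For $1\le i\le T$, take the XOR of the strings selected by the binary digits of $i$. The resulting strings are uniform and pairwise independent.

Each string supplies the leading bits of $n+k$ uniform variables, from which $(a_i,\omega_i)$ is computed using Lemma 6. In the analysis, we append independent bits to obtain exact pairwise independent samples.

**Accumulation of errors.** The computed matrix in (4) differs negligibly from the ideal one. It is a fixed symmetric matrix, because each regeneration repeats the same deterministic computation. The next step treats this rounded matrix as its exact input, so errors do not grow with depth.

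In the stochastic iterations below, rounding contributes only a negligible bias to the gradient estimates. A run that exceeds its time or memory bound is stopped and counted as a failure.

### A.3 Proof of Lemma 6

After scaling, $M$ has integer entries, and each minor has $O(n\ell^2)$ bits.

Let $A$ be a square submatrix, and fix a prime larger than $n$. We compute $\operatorname{tr}A,\dots,\operatorname{tr}A^n$ modulo the prime by repeatedly multiplying each coordinate vector by $A$. This stores $O(n)$ residues. Newton's identities then give $\det A$ modulo the prime.

Use $O(n\ell^2)$ primes of polynomial size, and combine the residues one at a time by Chinese remaindering. This computes the minor exactly, in polynomial time and $n\ell^{O(1)}$ bits. Cramer's rule now gives the entries of $M^{-1}$.

Let $M_j$ be the leading $j\times j$ block of $M$. Let column $j$ of $V$ be $M_j^{-1}e_j/\sqrt{(M_j^{-1})_{jj}}$, padded with zeros. Then $V^TMV=I$, so $VV^T=M^{-1}$. Each entry of $V$ is computed from a constant number of minors. ∎

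### A.4 Proof of Lemma 7

Use Lemma 6 to change coordinates so that $Q=I$. Then $H_K\preceq I$ and $|\nabla p|\le n^5$. With $\xi\sim\mathcal N(0,I)$, set
$$\sigma=\frac{\theta^2}{32n^7},\qquad F(x)=\tfrac12\mathbf E\,p(x+\xi)^2+\tfrac{\sigma^2}2|x|^2,\qquad B=H_K+\sigma^2I.$$
The function $F$ is smooth and $\sigma^2$-strongly convex. By (3), $F(x)\ge\frac12\|x\|_B^2$ and $F(0)\le n^{11}/2$.

Draw $y\sim\mathcal N(0,\sigma^2I)$, and let $x=x(y)$ minimize $F(x)-\langle y,x\rangle$. Comparison with the origin gives
$$\|x\|_B^2\le n^{11}+2\langle y,x\rangle\le n^{11}+2|y|^2/\sigma^2+\tfrac12\|x\|_B^2.$$
Hence $\mathbf E\|x\|_B^2\le n^{12}$.

The Jacobian of $x(y)$ is $J=\nabla^2F(x)^{-1}$. Gaussian integration by parts gives $\mathbf E\,xy^T=\sigma^2\mathbf EJ$. The matrix Cauchy–Schwarz inequality and $B\preceq2I$ now give
$$\sigma^2(\mathbf EJ)^2\preceq\mathbf E\,xx^T\preceq n^{12}B^{-1}\preceq2n^{12}B^{-2}.$$
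The square root is operator monotone, so $\mathbf E\operatorname{tr}(BJ)\le2n^7/\sigma$. By Markov's inequality, with probability at least $1-\theta/2$,
$$B\preceq\frac{8n^7}{\sigma\theta}\nabla^2F(x),\qquad\|x\|_B^2\le\frac{4n^{12}}\theta.\tag{14}$$

Assume (14), and write $C(x)=\mathbf E(\nabla p\nabla p^T)(x+\xi)$. For a unit vector $e$, (3) gives $\mathbf E[p(x+\xi)^2\langle\xi,e\rangle^2]\le n^{23}/\theta$. Integration by parts and Cauchy–Schwarz yield
$$e^T\nabla^2F(x)e=\sigma^2+\mathbf E\big[p(x+\xi)\langle\nabla p(x+\xi),e\rangle\langle\xi,e\rangle\big]\le2\sigma^2+\frac{n^{23}}{\theta\sigma^2}\,e^TC(x)e.$$
Substituting into (14) gives
$$H_K\preceq\tfrac\theta2I+(n/\theta)^{52}C(x).$$
By total variation, $\|C(x)-C(x_0)\|\le n^{10}|x-x_0|$. It therefore suffices to find $x_0$ within distance $(\theta/n)^{64}$ of $x$.

By (14), $x$ lies in a known ball of radius $n^{O(1)}$. On this ball, the gradient estimate $(p\nabla p)(v+\xi)+\sigma^2v-y$ at a point $v$ has second moment at most $s^2=n^{O(1)}$.

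Projected stochastic gradient descent with steps $1/(\sigma^2j)$ has mean squared distance at most $4s^2/(\sigma^4j)$ from the minimizer after $j$ steps [19, Lemma 1]. Polynomially many steps thus find $x_0$, except with probability $\theta/2$. Only $O(1)$ vectors are stored. ∎

### A.5 Proof of Lemma 8

In both cases we show that the ideal update satisfies $M^+\succeq2H_K$. This leaves room for the errors of Section A.2.

**(a)** Apply Lemma 7 with $Q=2M$ and $\theta=\theta_0$, and take $U=0$. In coordinates where $Q=I$, the matrices $g_ig_i^T$ have Frobenius norm at most $n^{10}$. By Chebyshev's inequality, $C\preceq\widehat C+(\theta_0/W_0)Q$ except with probability $\theta_0$. Hence
$$H_K\preceq4\theta_0M+W_0\widehat C.$$
Set $M^+=n^{-2}M+2W_0\widehat C$. Since $W_0=n^{364}$, (3) gives
$$2H_K\preceq M^+\preceq(\Lambda/n^2+2n^{374})H_K.$$
This proves (a).

**(b)** Let $\eta^2$ be the largest power of two not exceeding $\frac12\Lambda^{-1/(4D)}$. Define
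$$\Sigma=\tfrac12(H+\eta^2M)^{-1},\qquad Q=(\Sigma+\tfrac12M^{-1})^{-1}.$$
These matrices are accessible by Lemma 6, up to negligible errors. Since $H,M\succeq H_K$,
$$H_K\preceq Q\preceq2(H+\eta^2M),\qquad\tfrac12M^{-1}\succeq\eta^2\Sigma.$$
Apply Lemma 7 with $\theta=\theta_1$. Because $H\preceq n^{378}H_K$, it gives a point $x_0$ with
$$H_K\preceq\tfrac14H_K+\tfrac14\eta^2M+W_1C.\tag{15}$$

Factor $\Sigma=VV^T$. Draw an $n\times k$ standard Gaussian matrix $Z$, and store $U=VZ$ explicitly. Apply Theorem 5 with $\theta=\theta_2$ to
$$G(u)=n^{-5}H_K^{-1/2}\nabla p(x_0+Vu),\qquad\Gamma=\tfrac12V^{-1}M^{-1}V^{-T}\succeq\eta^2I.$$
Here $|G|\le1$ by (3), after setting $G=0$ where $p$ is not differentiable. The conditions on $N$ hold because $D=O(\log n)$ and $\log(1/\eta)=O(\ell)=O(n)$. Also $k\le n^\delta\ell^{O(1)}$.

In the original coordinates, the theorem gives
$$C\preceq\theta_2n^{10}H_K+(N^{12}/\eta^2)^D\widehat C.$$
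Insert this into (15), and recall that $W_1\theta_2n^{10}=1/4$. We obtain
$$2H_K\preceq M^+:=\eta^2M+4W_1(N^{12}/\eta^2)^D\widehat C.$$

For the upper bound, use $\widehat C\preceq n^{10}H_K$, $4W_1n^{10}\le N$ and $\eta^{-2D}\le4^D\Lambda^{1/4}$. These give
$$M^+\preceq\big(\tfrac12\Lambda^{1-1/(4D)}+N^{14D}\Lambda^{1/4}\big)H_K.$$
Since $\Lambda\ge N^{60D}$, the second term is at most $\Lambda^{1/2}$, which proves (b). Once $x_0$ and $U$ are stored, formula (4) does not refer to $H$. ∎

### A.6 Proof of Lemma 9

Choose coordinates in which the given point is $0$ and the given metric is $I$. Then $p$ is $n^5$-Lipschitz, $K\subseteq n^{189}\mathbb B$, and $n^{-1/2}\mathbb B\subseteq K-K$. Define
$$F_0=n^2(p-1)_+,\qquad F(x)=\mathbf E\,F_0(x+n^{-8}\xi)+n^{-378}|x|^2,$$
where $\xi$ is standard Gaussian. We have $F\ge F_0$ everywhere and $F\le2$ on $K$. So the probability measure $\pi\propto e^{-F}$ has density at most $e^{2-F_0}/\operatorname{vol}K$.

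Let $z$ be the centroid of $K$, and put $K'=z+(1-n^{-2})(K-z)$. Then
$$\pi(\mathbb R^n\setminus K')\le e^2\Big(\frac1n+\int_1^\infty nt^{n-1}e^{-n^2(t-1)}\,dt\Big)=O(1/n).$$
The classical inclusion $z-K\subseteq n(K-z)$ shows that $z$ is $(n+1)$-central. By convexity, every point of $K'$ is $n^2(n+1)$-central. Since $n^{-4}\mathbb B\subseteq n^{-7/2}(K-K)$, every point within distance $n^{-4}$ of $K'$ is $2n^3$-central.

We sample from $\pi$ using [20, Theorem 4]. Suppose that a potential is $m$-strongly convex with an $L'$-Lipschitz gradient. Suppose that its gradient estimates have conditional bias at most $b$ and variance at most $s^2$. After $j$ Langevin steps of size $h\le2/(m+L')$, the quadratic Wasserstein distance to the target is at most
$$(1-mh)^jw_0+2(L'/m)\sqrt{hn}+b/m+s\sqrt{h/m},$$
where $w_0$ is the initial distance.

For $F$, started at $0$, the quantities $1/m,L',s,w_0$ are $n^{O(1)}$, and $b$ is negligible. A light computation therefore achieves distance $n^{-5}$. Its output is $2n^3$-central with probability at least $1/2$.

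Repeat this independently $J=\lceil6\log_2n\rceil$ times. Replace outputs outside $K$ by $0$, and average. Except with probability $n^{-6}$, at least one output is $2n^3$-central. The average is then $2n^3J$-central, and it remains $n^4$-central after rounding. ∎

### A.7 Proof of Theorem 10

**Invariant.** Before each change of $K$, the point $c$ is $n^4$-central and $M$ is an $n^{375}$-metric. This holds initially.

Let $K'$ be the next body. In Step 2 of Algorithm 1, $K\subseteq K'\subseteq2K$. In Step 3, $(c+K)/2\subseteq K'\subseteq K$. In both cases $c$ is $2n^4$-central for $K'$, and
$$\tfrac12(K-K)\subseteq K'-K'\subseteq2(K-K).$$
By (2), $H_K/(4n)\preceq H_{K'}\preceq4nH_K$. Thus $H=4nM$ is an $n^{378}$-metric for $K'$.

Let $t^*$ be the minimum of $x^{(n)}$ on $K_0$, attained at $x^*$. Every level $t$ chosen in Step 3 satisfies $t-t^*\ge\varepsilon/(2n^4)$. The corresponding body therefore contains $x^*+\frac{\varepsilon}{4n^4}(K_0-x^*)$, and hence a ball of radius $\varrho$. The bodies of Step 2 contain $\varepsilon\mathbb B$.

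By (2), it follows that $\varrho^{-2}I$ is a $(4n/\varrho^2)$-metric for $K'$. Lemmas 9 and 8 now restore the invariant.

**Termination.** In Step 3, centrality gives $c^{(n)}-t^*\le n^4(t-c^{(n)})$. At termination, therefore, $c^{(n)}-t^*\le\varepsilon$.

Before termination, the same inequality shows that each cut reduces $t-t^*$ by a fraction $\Omega(n^{-4})$. So there are $O(n^4\ell)$ calls of Rebuild.

**Depth.** Each new key starts from $\log\Lambda=O(q\log n)$. Each long step multiplies $\log\Lambda$ by $1-1/(4D)$, so there are $O(D\log q)$ long steps. They are followed by at most $\lceil60D\log_nN\rceil=O(D)$ short steps. Every key thus has depth $O(\delta^{-1}\log q)$, which is $O(\log^2n)$.

**Probability.** Lemmas 8 and 9 are invoked $O(n^5\log^2n)$ times, each time with fresh random bits. The total failure probability is $O(n^{-1}\log^2n)\le1/3$.

**Time and memory.** To compute an entry of $M^+$, process the $T$ samples in (4) one at a time and keep a running sum. Lemma 6 generates each $\omega_i$ from entries of $M$, and Section A.2 gives $g_i$. This is a light computation with $M$ as its only matrix subroutine. Its polynomial exponent does not depend on $D$.

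A key of depth $j$ is therefore evaluated in time $n^{O(j+1)}$. The key and its recursion stack occupy $(j+1)n^{1+\delta}\ell^{O(1)}$ bits.

At most two keys exist at any time, and the algorithm performs polynomially many light computations with them. The total time is $n^{O(\delta^{-1}\log q)}$, and the memory is $n^{1+\delta}\ell^{O(1)}$. ∎

### A.8 Proof of Theorem 11

Let $x$ be a nonoptimal iterate, and put $\Delta=f(x)-f^*$. Choose $R$ between $|\nabla f(x)|/\kappa_f$ and twice that number.

Convexity and weak strong convexity give $\operatorname{dist}(x,X^*)\le R$. Smoothness gives $\kappa_f\le L/2$ and $|\nabla f(x)|^2\le2L\Delta$. Hence
$$|f(x+Ru)-f(x)|\le LR^2\le8\chi^2\Delta\qquad(u\in\mathbb B).$$

Store a number $v$ with $f(x)-LR^2/(16\chi^2)\le v\le f(x)$. Then $v\ge f^*+\Delta/2$. Apply Theorem 10 on $\mathbb B$ to
$$u\longmapsto\frac{f(x+Ru)-v}{2LR^2}$$
with accuracy $\min\{n^{-2},1/(64\chi^2)\}$. Accept the resulting point only if its objective value is at most $v$.

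With probability at least $2/3$, this point has error at most $\Delta/4$ and is accepted. In every case the objective does not increase. The expected new error is therefore at most $\frac23\cdot\frac\Delta4+\frac13\Delta=\frac\Delta2$.

The stated costs follow from Theorem 10 with $q=2+O(\log\chi/\log n)$. ∎
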